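# Inferring Finite State Machines Without Reset Using Explicit Blocking Words of Length $n^{O(1)}p^{O(\log p)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groz, Simao, Petrenko and Oriat showed that a strongly connected finite state machine can be inferred without reset, given a bound $n$ on its number of states and a characterization set of $p$ sequences. Their cost is a polynomial in $n$ whose degree grows linearly with $p$. Under the same assumptions, we give a deterministic method in which this degree is an absolute constant. Its test length and running time are $n^{O(1)}p^{O(\log p)}$, times a polynomial in the number of inputs and the length of the given sequences. The cost is thus polynomial for $p\le 2^{O(\sqrt{\log n})}$. The main step is an explicit construction of blocking words, which also yields checking sequences. We further prove that no localizer valid for arbitrary sets of sequences can meet this bound.

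**Keywords:** Finite State Machines, model inference, checking sequences, derandomization.

## 1 Introduction

When a black box cannot be reset, its model has to be inferred from a single trace. Telling its states apart may require several input sequences, and each of them moves the system away from the state under study. The tester must therefore establish that different observations come from the same state before having a model with which to navigate.

Groz, Simao, Petrenko and Oriat [7] solved this problem for a strongly connected Finite State Machine (FSM), given a bound $n$ on its number of states and a characterization set $W$ of $p$ sequences. With $f$ inputs, their test sequence has length $O(p(f+p)2^pn^{p+2})$. The exponent comes from a *localizer*, which nests one loop for each sequence of $W$. The idea goes back to Hennie [8], and the same exponent appears in checking sequences built from characterization sets [14]. The later hW-inference method [6] weakens the assumptions but is heuristic. Rivest and Schapire [15] achieve polynomial time using random choices and a teacher who supplies counterexamples.

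Yannakakis and Lee [17] gave a randomized polynomial construction of checking sequences (see also [10]). They isolated the underlying object, a *blocking word*: a word that, in every automaton with $n$ states and $p$ letters, uses all the transitions out of some state. A random word of polynomial length is blocking with high probability, but no efficient way to verify this is known. A tester who wants certainty needs a deterministic construction.

Pseudorandom generators for space-bounded computation provide one. Nisan's generator [11] gives length $(np)^{O(\log p+\log\log n)}$. Generators designed for short inputs [1][12] save a factor of order $\log\log n$ in the exponent, and can reach polynomial length only when $p$ is polylogarithmic in $n$. The obstacle is a product $\log n\cdot\log p$ in the seed length (see [4] for the present state of this subject). There are derandomizations that turn such a product into a sum [3][13], but they need information about the automaton, which a black box does not give.

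In this paper, we remove the product for blocking words. We construct them deterministically in length and time
$$2^{O(\log n+\log^2p)}=n^{O(1)}p^{O(\log p)}.$$
Under the assumptions of [7], inference without reset then has the same cost, up to a polynomial in $f$ and in the length of the sequences of $W$. So do checking sequences, for implementations with no more states than the specification. For $p=2^{\sqrt{\log n}}$ the new bound is polynomial, whereas the generators above give $n^{(\log n)^{1/2-o(1)}}$. We do not obtain a polynomial bound for all $p$, and our constants are far too large for practical use.

Two further results explain the approach. First, a localizer that works for arbitrary sets of $p$ sequences, as the one in [7] does, needs $\binom{p-2+j}{j}$ inputs in the worst case, where $j=\lfloor\log n\rfloor$. Shortening that subroutine therefore cannot give our bound. Second, every deterministic inference method under the assumptions of [7] produces blocking words.

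Section 2 fixes the notation. Section 3 reduces inference to blocking words, Section 4 constructs these words, and Section 5 gives an example. Section 6 contains the proofs and the cost analysis. Section 7 treats checking sequences and the two further results, and Section 8 concludes.

## 2 Definitions

### 2.1 Basic definitions

An FSM is a complete deterministic Mealy machine with input set $I$, transition function $\delta$ and output function $\lambda$, both extended to sequences. We call $\lambda(s,\alpha)$ the *response* of state $s$ to $\alpha$. The empty sequence is $\varepsilon$. An FSM is *strongly connected* if every state is reachable from every other.

Given $W=\{w_1,\dots,w_p\}\subseteq I^*$, the *characterization* of a state is the tuple of its responses to $w_1,\dots,w_p$. The set $W$ is a *characterization set* if distinct states have distinct characterizations. A sequence $h$ is *homing* if $\lambda(s,h)=\lambda(s',h)$ implies $\delta(s,h)=\delta(s',h)$.

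The black box $B$ is a strongly connected FSM with at most $n$ states and with characterization set $W$. It starts in an unknown state. We are given $n$, $I$ and $W$, and we write $f=|I|$ and $d=\max_i|w_i|$. In asymptotic bounds we assume $n,p\ge2$. Logarithms are in base 2, and all implied constants are absolute.

### 2.2 Definitions for the inference method

A *mortal automaton* is a complete deterministic automaton over the letters $1,\dots,p$, with state set $S\cup\{\bot\}$, such that:

- every letter fixes $\bot$;
- every state of $S$ is sent to $\bot$ by at least one letter.

Its *size* is $|S|$. We write $s\cdot u$ for the state reached from $s$ by the word $u$, and say that $u$ *kills* $s$ if $s\cdot u=\bot$.

A word is *$(n,p)$-blocking* if it kills every state of every mortal automaton of size at most $n$. This agrees with the description in Section 1: a run misses a transition at every state exactly when one transition of each state can be redirected to $\bot$ without affecting the run.

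A *list* is an indexed family, with repetitions allowed, whose size is a power of two. A random element of a list is obtained by choosing its index uniformly. For a list $G$ of words, $\kappa_G(s)$ is the fraction of $G$ that kills $s$.

The only external result used in our proofs is the existence of averaging samplers, in the form stated in [3, Lemma 1] (see also [2][5]).

**Fact (samplers).** Let $\Omega$ be a list and let $0<\eta,\gamma<1/2$. From a seed of $O(\log|\Omega|+\log(1/\eta)+\log(1/\gamma))$ bits, one can compute a list $\Omega'$ of elements of $\Omega$ such that:

- $\log|\Omega'|=O(\log(1/\eta)+\log\log(1/\gamma))$;
- for any fixed property of elements, the fractions of $\Omega$ and of $\Omega'$ having the property differ by at most $\eta$, except with probability at most $\gamma$ over the seed.

The time is polynomial in $|\Omega|$, $1/\eta$ and $1/\gamma$.

We write $\mathrm{Sample}(\Omega,\eta)$ for $\Omega'$. The value of $\gamma$ is fixed in Section 4.

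## 3 Inference procedure

Replacing each letter $i$ of a suitable blocking word by $w_i$ gives a sequence $h$ that is homing for every FSM satisfying our assumptions. Following Rivest and Schapire [15], we can then run one copy of an ordinary learner for each response to $h$. Each copy sees a machine that is always returned to the same state.

The ordinary learner, called *Explore*, keeps a set $D$ of access sequences, initially $\{\varepsilon\}$. It first queries every $w\in W$. Then, for every $\alpha\in D$ and $x\in I$, it queries $\alpha xw$ for every $w\in W$. This gives the characterization reached by $\alpha x$. If that characterization is new, $\alpha x$ is added to $D$. When no query remains, Explore is *finished*. Its conjecture has the observed characterizations as states, with the observed transitions and outputs.

**Inference procedure**

1. Compute $\beta:=\mathrm{Block}(n(n-1)/2,\,p)$, as defined in Section 4.
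2. Obtain $h$ from $\beta$ by replacing each letter $i$ by $w_i$.
3. **Repeat:**
   - Apply $h$ to $B$ and observe the response $y$.
   - If $y$ is new, create a copy $E_y$ of Explore.
   - If $E_y$ is finished, **return** its conjecture.
   - Otherwise, apply the next query of $E_y$ to $B$ and give the response to $E_y$.

## 4 Blocking procedure

We describe a random process that uses few random bits and that, for any given mortal automaton of size at most $n$, has some outcome killing all states. Concatenating all outcomes gives a blocking word.

The list of single letters kills each state with probability at least $1/p$. A natural way to increase this probability is to concatenate a few independent words of the list, and then sample to keep the list small. Alternating products and samples in this way is a standard idea [1][11]. About $\log p$ rounds are needed. If every sample has to be accurate for all $n$ states, each round costs $\log n$ bits, which gives the product we want to avoid.

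We use shorter seeds and let each sample fail on a small fraction of the states. The difficulty is that the automaton may steer all other states towards those few, so that little progress is made anywhere. But steering many states towards few makes them merge, and merging is also progress.

To record both kinds of progress, we maintain a list $G$ and a single word $z$. States that $G$ rarely kills may be numerous, but they must have few images under $z$. The word $z$ is inserted repeatedly into its successor, much as in Hennie's nested sequences [8] and in the image-reducing words of Sauer and Stone [16].

The parameters are as follows.

- $\ell=\max\{32,\lceil\log p\rceil,\lceil\sqrt{\log n}\,\rceil\}$ and $\gamma=2^{-14\ell}$.
- $k$ is the least power of two that is at least $\max\{16,\log\ell\}$.
- $m$ is the least power of two with $mk\ge112\ell$. We put $R=mk$, so $m$ is even and $R<224\ell$.

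We divide the indices $1,\dots,R$ into $m$ consecutive *segments* of length $k$. Let $\rho$ be the following distribution on indices. Choose a segment uniformly. With probability $1/2$ take its first index, and otherwise take a uniform index in it.

**procedure** $\mathrm{Refine}(z,G)$

1. Let $V$ be the list of words $g_1\cdots g_{512}$, indexed by all choices of $g_1,\dots,g_{512}$ in $G$. Let $U$ be the list of words $g_1\cdots g_i$, indexed by the same choices and by $0\le i<512$.
2. $U_1:=\mathrm{Sample}(U,1/4)$.
3. $U_2:=\mathrm{Sample}(U_1^k,2^{-k/2})$, where $U_1^k$ is the list of all $k$-tuples of words of $U_1$.
4. Draw $m$ independent random tuples from $U_2$, one for each segment. This gives words $u_1,\dots,u_R$.
5. Put $\pi_1:=z$ and $\pi_{r+1}:=\pi_r\,z\,u_r$ for $1\le r\le R$. Put $z':=\pi_{R+1}\,z$.
6. Let $H^*$ be the list of outcomes of the following experiment, indexed by its random bits. Draw $r$ from $\rho$. With probability $1/2$ output $\pi_r\,g$ for a random $g\in G$, and otherwise output $\pi_r\,z\,v$ for a random $v\in V$.
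7. $H:=\mathrm{Sample}(H^*,2^{-5\ell})$.
8. Repeat the shorter of $G$ and $H$ until they have equal size, and let $G'$ be the two lists put together.
9. **return** $(z',G')$.

The random choices of Refine are the three sampler seeds and the draws in step 4, all made independently. Steps 2 and 3 serve to make step 4 cheap.

**procedure** $\mathrm{Block}(n,p)$

1. Let $z_0:=\varepsilon$, and let $G_0$ be a list of $2^\ell$ one-letter words containing every letter.
2. For every possible sequence of random choices, compute $(z_{t+1},G_{t+1}):=\mathrm{Refine}(z_t,G_t)$ for $0\le t<4\ell$.
3. **return** the concatenation of all the resulting words $z_{4\ell}$.

## 5 Example of FSM inference

The output of Block is too long to display, so we illustrate Section 3 with a blocking word obtained by Hennie's argument. The word $1112$ is $(3,2)$-blocking. Indeed, a run that survives $111$ on at most three states ends in a state that has already survived the letter $1$, and that state must be killed by $2$.

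Consider the machine used in [7], with $n=3$ and $W=\{a,b\}$. Each entry gives the next state and the output.

| State | $a$ | $b$ |
|---|---|---|
| 1 | 2 / 1 | 3 / 1 |
| 2 | 2 / 0 | 1 / 0 |
| 3 | 2 / 0 | 3 / 1 |

There are three pairs of states, so we can take $h=aaab$. Its response is $1000$ from state 1 and $0000$ from the other states. In both cases it leads to state 1.

Suppose the machine starts in state 1. The copy $E_{1000}$ queries $a$, which leads to state 2. The next four rounds go to $E_{0000}$, which queries $a$, $b$, $aa$ and $ab$. It finds the characterizations $(1,1)$ after $\varepsilon$ and $(0,0)$ after $a$. The last query ends in state 1, so the next round goes to $E_{1000}$ again.

Eventually $E_{0000}$ completes its 14 queries, with $D=\{\varepsilon,a,b\}$, and returns the machine above.

## 6 Proofs and complexity

### 6.1 Proof of the blocking procedure

**Theorem 1.** The word $\mathrm{Block}(n,p)$ is $(n,p)$-blocking.

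Fix a mortal automaton with $|S|\le n$. For a pair $(z,G)$ and a threshold $\theta>0$, define
$$A(\theta)=\{s\cdot z : s\in S,\ \kappa_G(s)<\theta\}\setminus\{\bot\},\qquad N(\theta)=|A(\theta)|.$$
These sets grow with $\theta$. For $\theta>1$, the set $A(\theta)$ consists of all surviving images under $z$. Our aim is therefore to reach $N(2)=0$.

The next two lemmas concern one call of Refine and one fixed threshold $\theta$. Let
$$K=\{b\in A(64\theta):\kappa_V(b)<64\theta\}.$$
We say that a word $u$ *lowers* a state $b$ if $b\cdot uz\in A(\theta/2)\cup\{\bot\}$.

**Lemma 1.** Every $b\in K$ is lowered by at least three quarters of $U$.

*Proof.* Draw $g_1,\dots,g_{512}$ independently from $G$. For $0\le i<512$, let $q_i$ be the probability that $s=b\cdot g_1\cdots g_i$ belongs to $S$ and satisfies $\kappa_G(s)\ge\theta/2$. Outside this event, $g_1\cdots g_i$ lowers $b$.

The run from $b$ first reaches $\bot$ during $g_{i+1}$ with probability at least $q_i\theta/2$. These events are disjoint for different $i$, so
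$$\frac\theta2\sum_{i=0}^{511}q_i\le\kappa_V(b)<64\theta .$$
Hence the average of the $q_i$ is less than $1/4$. QED.

**Lemma 2.** Let $\theta\ge2^{-5\ell}$, and let $N'$ be defined from $(z',G')=\mathrm{Refine}(z,G)$. Then
$$\mathbb E\,N'(\theta)\le(R+1)\,N(\theta/2)+(2R+4)\,\gamma\,N(64\theta).$$

*Proof.* We define three kinds of exceptional states and show that each kind is rare. We then account for every state counted by $N'(\theta)$.

*Unlucky states.* Let $K_1$ be the set of states of $K$ that are lowered by at least half of $U_1$. By Lemma 1, each state of $K$ lies outside $K_1$ with probability at most $\gamma$.

Now fix $U_1$. For a state $b$ and a tuple $(y_1,\dots,y_k)$ of words, put $b^{(1)}=b$ and $b^{(j+1)}=b^{(j)}\cdot y_jz$. Call the tuple *slow for $b$* if:

- at least $k/2$ indices $j\le k$ satisfy $b^{(j)}\in K_1$, and
- $y_j$ does not lower $b^{(j)}$ at any such index.

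In a random tuple of $U_1^k$, the word $y_j$ is independent of the earlier words, which determine $b^{(j)}$. At each visit to $K_1$, the conditional probability of not lowering is thus at most $1/2$. So at most a fraction $2^{-k/2}$ of $U_1^k$ is slow for $b$. Except with probability $\gamma$, at most a fraction $2^{1-k/2}$ of $U_2$ is slow for $b$.

Let $F$ consist of $K\setminus K_1$ and of the states of $K_1$ for which this last bound fails. These are the *unlucky* states, and
$$\mathbb E|F|\le2\gamma|K|\le2\gamma N(64\theta).\tag{1}$$

*Delayed states.* For $c\in A(2\theta)$, define its *trajectory* by
$$s_1=c,\qquad b_r=s_r\cdot z\quad(1\le r\le R+1),\qquad s_{r+1}=b_r\cdot u_r\quad(1\le r\le R).$$
If $s\cdot z=c$, then $s\cdot\pi_r=s_r$ and $s\cdot z'=b_{R+1}$.

A segment with first index $r$ is *bad for $c$* if $b_r\in K\setminus F$ and the tuple of the segment is slow for $b_r$. Given $U_1$, $U_2$ and the earlier tuples, a segment is bad with probability at most $2^{1-k/2}$. Call $c$ *delayed* if at least $m/2$ segments are bad for it. By a union bound over sets of $m/2$ segments, and since $k\ge16$, this has probability at most
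$$2^m\,(2^{1-k/2})^{m/2}\le2^{-mk/8}\le\gamma.\tag{2}$$

*Missampled states.* Every word of $H^*$ begins with $z$. Hence $\kappa_{H^*}(s)$ and $\kappa_H(s)$ depend on $s$ only through $c=s\cdot z$. Call $c\in A(2\theta)$ *missampled* if these two values differ by more than $2^{-5\ell}$. Given all choices before step 7, this has probability at most $\gamma$.

*Claim.* Let $s\in S$ satisfy $\kappa_{G'}(s)<\theta$ and $s\cdot z'\ne\bot$, and put $c=s\cdot z$. Then $c\in A(2\theta)$, and one of the following holds:

(a) $c$ is delayed or missampled;

(b) $b_r\in F\cup A(\theta/2)$ for some $1\le r\le R+1$.

Since $\kappa_{G'}=(\kappa_G+\kappa_H)/2$, we have $\kappa_G(s)<2\theta$ and $\kappa_H(s)<2\theta$. As $s$ survives $z'$, we get $c\in A(2\theta)$, and the trajectory of $c$ avoids $\bot$.

Suppose that (a) and (b) both fail. Because (b) fails, no $u_r$ lowers $b_r$, and every $b_r$ that belongs to $K$ belongs to $K\setminus F\subseteq K_1$. Consider a segment that is not bad. Either its first state $b_r$ is outside $K$, or its tuple is not slow for that state. In the second case, as no lowering occurs, more than half of its indices $r$ have $b_r\notin K$. In both cases, given that $\rho$ chooses this segment, it chooses an index with $b_r\notin K$ with probability at least $1/4$. Since $c$ is not delayed, more than half of the segments are not bad. Therefore
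$$\Pr_{r\sim\rho}[\,b_r\notin K\,]\ge1/8 .$$

Take an index $r$ with $b_r\notin K$. If $\kappa_G(s_r)<64\theta$, then $b_r\in A(64\theta)$, and the definition of $K$ gives $\kappa_V(b_r)\ge64\theta$. So one of the two branches in step 6 kills $s$ with probability at least $64\theta$. It follows that
$$\kappa_{H^*}(s)\ge\tfrac18\cdot\tfrac12\cdot64\theta=4\theta.$$
As $c$ is not missampled, $\kappa_H(s)\ge4\theta-2^{-5\ell}\ge3\theta$. This contradicts $\kappa_H(s)<2\theta$ and proves the claim.

*Counting.* The quantity $N'(\theta)$ is the number of distinct final states $s\cdot z'$, for $s$ as in the claim. Once the random choices are fixed, the final state is determined by $c$. By (2) and the bound on missampling, case (a) contributes at most $2\gamma N(2\theta)$ final states in expectation.

The final state is also determined by any pair $(r,b_r)$. Hence case (b) contributes at most $(R+1)(|F|+N(\theta/2))$ final states, however many trajectories fall under it. The lemma follows from (1) and $N(2\theta)\le N(64\theta)$. QED.

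*Proof of Theorem 1.* Let $N_t$ be defined from $(z_t,G_t)$, and put $\Phi_t=2^{3\ell^2-t\ell}$. We show that the random choices can be fixed, one round at a time, so that for $0\le t\le4\ell$,
$$N_t(\theta)\le\Phi_t\,\theta^{2\ell}\quad\text{for all }\theta=2^i,\ i\in\mathbb Z.\tag{3}$$

For $t=0$, every state has $\kappa_{G_0}(s)\ge2^{-\ell}$, so $N_0(\theta)=0$ when $\theta\le2^{-\ell}$. For larger $\theta$, the right side of (3) is at least $2^{\ell^2}\ge n$.

Assume (3) for some $t<4\ell$. Let $\Theta$ be the set of the $5\ell+2$ powers of two from $2^{-5\ell}$ to $2$. For $\theta\in\Theta$, Lemma 2 gives
$$\frac{\mathbb E\,N_{t+1}(\theta)}{\Phi_t\,\theta^{2\ell}}\le(R+1)2^{-2\ell}+(2R+4)\,2^{-14\ell}\,64^{2\ell}=(3R+5)\,2^{-2\ell}.$$
Refine does not depend on $\theta$, so we can sum over $\Theta$. Using $R<224\ell$ and $\ell\ge32$, we obtain
$$\mathbb E\sum_{\theta\in\Theta}\frac{N_{t+1}(\theta)}{\Phi_t\,\theta^{2\ell}}\le(5\ell+2)(672\ell+5)\,2^{-2\ell}\le2^{-\ell}.$$
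Fix choices for which the sum is at most $2^{-\ell}$. Then (3) holds at $t+1$ for all $\theta\in\Theta$. It extends to $\theta>2$, where $N_{t+1}(\theta)=N_{t+1}(2)$. Finally, step 8 at worst halves each killing probability, so $\kappa_{G_{t+1}}(s)\ge2^{-\ell-t-1}\ge2^{-5\ell}$ for all $s$. Hence $N_{t+1}(\theta)=0$ for $\theta<2^{-5\ell}$, which completes the induction.

At $t=4\ell$ we have $N_t(2)\le2^{2\ell-\ell^2}<1$. The corresponding word $z_{4\ell}$ therefore kills every state. It is a factor of $\mathrm{Block}(n,p)$, so every run on $\mathrm{Block}(n,p)$ has reached $\bot$ by the end of that factor. QED.

### 6.2 Proof of the method

**Theorem 2.** If $B$ is strongly connected, has at most $n$ states and has characterization set $W$, then the inference procedure returns an FSM isomorphic to $B$. It applies $h$ at most $n(nf+1)p+1$ times.

*Proof.* We proceed in three steps.

1. *The sequence $h$ is homing.* Define an automaton on the unordered pairs of distinct states of $B$. The letter $i$ sends $\{s,s'\}$ to $\bot$ if $\lambda(s,w_i)\ne\lambda(s',w_i)$ or $\delta(s,w_i)=\delta(s',w_i)$. Otherwise it sends the pair to $\{\delta(s,w_i),\delta(s',w_i)\}$. This automaton is mortal because $W$ is a characterization set. By Theorem 1, $\beta$ kills every pair. So two states with the same response to $h$ are merged by $h$.

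2. *Each copy is correct.* By step 1, all queries of $E_y$ are applied in one state $s_y$. A characterization determines a state, so the states $\delta(s_y,\alpha)$ for $\alpha\in D$ are distinct and every transition is recorded correctly. When $E_y$ is finished, these states are closed under all inputs. By strong connectivity they are all the states of $B$.

3. *Some copy finishes.* We have $|D|\le n$, so each copy makes at most $(nf+1)p$ queries. There are at most $n$ responses to $h$, and every round except the last makes one query. QED.

### 6.3 Complexity

**Theorem 3.** Block$(n,p)$ is computed deterministically in time $n^{O(1)}p^{O(\log p)}$, which also bounds its length. Under the assumptions of Theorem 2, the inference procedure applies at most $fd\,n^{O(1)}p^{O(\log p)}$ inputs, and its running time is polynomial in this bound.

*Proof.* The size of a sample does not depend on the list sampled. Hence $\log|H|\le C\ell$ in every round, for an absolute constant $C\ge1$. Step 8 gives $\log|G'|=1+\max\{\log|G|,\log|H|\}$, so $\log|G_t|\le C\ell+t=O(\ell)$. The lists $U$, $V$ and $H^*$ therefore have size $2^{O(\ell)}$.

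We now count the random bits of one round.

- Step 2 uses $O(\ell)$ bits, and $\log|U_1|=O(\log\ell)$.
- Step 3 uses $O(k\log\ell+\ell)=O(\ell)$ bits, and $\log|U_2|=O(k+\log\ell)=O(k)$.
- Step 4 uses $m\log|U_2|=O(mk)=O(\ell)$ bits.
- Step 7 uses $O(\ell)$ bits.

There are $4\ell$ rounds, so Block enumerates $2^{O(\ell^2)}$ sequences of choices. Each round multiplies the greatest length among $z$ and the words of $G$ by $O(R)=O(\ell)$. All words thus have length $\ell^{O(\ell)}$, and the total time is $2^{O(\ell^2)}$. Since $\ell^2=O(\log n+\log^2p)$, this proves the first statement.

For inference, $|h|\le d\,|\beta|$. The set $D$ is prefix-closed with at most $n$ elements, so each query has length at most $n+d$. Theorem 2 now gives the bound on the number of inputs. The bookkeeping is polynomial in that bound. QED.

## 7 Discussion

We first consider conformance testing, where the specification is known and $W$ need not characterize the implementation. Yannakakis and Lee [17] relate this problem to blocking words. The following form of the reduction uses only $2p$ letters, and so preserves our bound.

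**Theorem 4.** Let $M$ be a strongly connected FSM with exactly $n$ states, a given initial state and characterization set $W$. One can deterministically construct an input sequence of length at most $fd\,n^{O(1)}p^{O(\log p)}$, in time polynomial in this bound, with the following property. Every FSM with the same inputs and at most $n$ states that gives the same response as $M$ is isomorphic to $M$.

*Proof.* For each transition $(s,x)$ of $M$, take the $2p$ sequences $w_i$ and $xw_i$. Extend each by fewer than $n$ inputs so that it leads from $s$ back to $s$ in $M$. The test for $(s,x)$ transfers $M$ to $s$ and applies $\mathrm{Block}(n,2p)$ with these loops as letters. Concatenate the $nf$ tests.

Suppose that $M'$ gives the expected response, and fix $(s,x)$. Consider the automaton on the states of $M'$ in which a loop leads to $\bot$ if its response differs from that of $s$, and otherwise acts as in $M'$. Some run survives the blocking word, so this automaton is not mortal. Hence some state of $M'$ answers all $2p$ loops as $s$ does. That state has the characterization of $s$, outputs $\lambda(s,x)$ on $x$, and moves on $x$ to a state with the characterization of $\delta(s,x)$.

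All $n$ characterizations of $M$ thus occur in $M'$. As $M'$ has at most $n$ states, each occurs exactly once and there are no others. The resulting bijection preserves all transitions and outputs. QED.

We next ask whether Theorem 3 could have been obtained by improving the localizer. By a *localizer* we mean a deterministic, possibly adaptive procedure with the following guarantee. It receives $n$ and a set $Z$ of input sequences, and runs on any minimal strongly connected FSM with at most $n$ states. It then designates a prefix of its trace, and correctly reports the responses to $Z$ of the state reached after that prefix. As in [7, Lemma 2], $Z$ need not be a characterization set.

**Theorem 5.** Let $Z=I$, with $|I|=p\ge2$ and outputs $\{0,1\}$, and put $j=\lfloor\log n\rfloor$. On the one-state FSM that always outputs 0, every localizer applies at least $\binom{p-2+j}{j}$ inputs.

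*Proof.* Let $\omega$ be the input sequence applied, and let $\alpha$ be the designated prefix. Call a complete automaton over $I$ with a marked state $q$ *admissible* if it is strongly connected and $q\cdot\alpha=q$. Run $\omega$ from $q$, and let $c(x)$ count the applications of input $x$ in state $q$. Sort these counts as $c_1\le\dots\le c_p$.

If an admissible automaton has at most $n$ states, then $c_1\ge1$. Otherwise, give output 1 to an unused transition $(q,x)$, give output 0 to all others, and minimize. Started at $q$, this FSM produces the same trace as the one-state FSM. The localizer then wrongly reports the response 0 to $x$.

We prove by induction on $t$ that every admissible automaton with at most $n/2^t$ states satisfies
$$c_i\ge\binom{i-2+t}{t}\qquad(2\le i\le p).$$
The case $t=0$ has just been shown. For $t\ge1$, let $Y$ consist of $i$ inputs with the smallest counts. Let $y$ be the last input of $Y$ applied at $q$ during $\alpha$, or any input of $Y$ if there is none.

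Add a one-bit flag to the state. When an input of $Y$ is applied at $q$, the flag becomes 1 if that input is $y$, and 0 otherwise. Other transitions leave it unchanged. Then $(q,1)\cdot\alpha=(q,1)$. Moreover, $(q,1)$ is reachable from every state: go to $q$, apply $y$, and return by a shortest path. The part reachable from $(q,1)$ is therefore admissible and has at most $n/2^{t-1}$ states. Let $c'$ denote its counts.

List in order the applications of inputs of $Y$ at $q$. Apart from the first, each one made with flag 1 directly follows an application of $y$ in this list. Hence $\sum_{x\in Y}c'(x)\le c(y)+1$. Using $c'_1\ge1$ and the induction hypothesis,
$$c_i\ge c(y)\ge\sum_{r=2}^{i}c'_r\ge\sum_{r=2}^{i}\binom{r-3+t}{t-1}=\binom{i-2+t}{t}.$$
The theorem follows by taking the one-state automaton, with $t=j$ and $i=p$. QED.

For $p=\lceil2^{\sqrt{\log n}}\rceil$, this lower bound is at least $((p-2)/j)^j=n^{\Omega(\sqrt{\log n})}$, while the bound of Theorem 3 is polynomial. Our method avoids the lower bound because its homing argument uses the assumption that $W$ is a characterization set.

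Blocking words, on the other hand, cannot be avoided.

**Theorem 6.** Consider any deterministic inference method that is correct under the assumptions of Theorem 2. Run it with bound $n$, with $W=I=\{1,\dots,p\}$ and outputs $\{0,\dots,n\}$, on the one-state FSM that always outputs 0. Then the sequence it applies is $(n,p)$-blocking.

*Proof.* Suppose that some state survives this sequence in a mortal automaton with states $1,\dots,n'$, where $n'\le n$. Replace every transition from a state $s$ to $\bot$ by a transition to the cyclically next state, with output $s$. Give all other transitions output 0.

The resulting FSM is strongly connected. The set $I$ characterizes it, because state $s$ is the only one that can output $s$. From the surviving state it produces the same trace as the one-state FSM, to which it is not isomorphic. The method is wrong on one of the two. QED.

## 8 Conclusion

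Given a bound $n$ and a characterization set of $p$ sequences, a strongly connected FSM can be inferred deterministically and without reset at a cost whose exponent of $n$ is independent of $p$. The remaining dependence on $p$ is a factor $p^{O(\log p)}$.

Whether this factor can be made polynomial remains open. By Theorem 6 and the reduction of Section 3, the question is equivalent to constructing blocking words in polynomial time. An $(n,n-1)$-blocking word visits every vertex of every labelled complete graph on $n$ vertices. A positive answer would therefore give explicit universal traversal sequences of polynomial length for complete graphs, a problem that goes back to [9].

## References

1. Armoni, R.: On the derandomization of space-bounded computations. In: RANDOM 1998, LNCS 1518, pp. 47–59 (1998)
2. Chattopadhyay, E., Liao, J.-J.: Optimal error pseudodistributions for read-once branching programs. In: CCC 2020 (2020)
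3. Cheng, K., Wu, R.: SC derandomization for regular ROBPs and models beyond BPL. arXiv:2609.23603 (2026)
4. Cohen, G., Doron, D., Goldgraber, N.: A forward-backward weight analysis of INW for permutation branching programs. arXiv:2607.18168 (2026)
5. Goldreich, O.: A sample of samplers: a computational perspective on sampling. In: Studies in Complexity and Cryptography, LNCS 6650, pp. 302–332 (2011)
6. Groz, R., Bremond, N., Simao, A., Oriat, C.: hW-inference: a heuristic approach to retrieve models through black box testing. Journal of Systems and Software 159 (2020)
7. Groz, R., Simao, A., Petrenko, A., Oriat, C.: Inferring finite state machines without reset using state identification sequences. In: ICTSS 2015, LNCS 9447, pp. 161–177 (2015)
8. Hennie, F.C.: Fault detecting experiments for sequential circuits. In: Fifth Annual Symposium on Switching Circuit Theory and Logical Design, pp. 95–110 (1964)
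9. Karloff, H.J., Paturi, R., Simon, J.: Universal traversal sequences of length $n^{O(\log n)}$ for cliques. Information Processing Letters 28(5), 241–243 (1988)
10. Lee, D., Yannakakis, M.: Principles and methods of testing finite state machines: a survey. Proceedings of the IEEE 84(8), 1090–1123 (1996)
11. Nisan, N.: Pseudorandom generators for space-bounded computation. Combinatorica 12(4), 449–461 (1992)
12. Nisan, N., Zuckerman, D.: Randomness is linear in space. Journal of Computer and System Sciences 52(1), 43–52 (1996)
13. Raz, R., Reingold, O.: On recycling the randomness of states in space bounded computation. In: STOC 1999, pp. 159–168 (1999)
14. Rezaki, A., Ural, H.: Construction of checking sequences based on characterization sets. Computer Communications 18(12), 911–920 (1995)
15. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation 103(2), 299–347 (1993)
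16. Sauer, N., Stone, M.G.: Composing functions to reduce image size. Ars Combinatoria 31, 171–176 (1991)
17. Yannakakis, M., Lee, D.: Testing finite state machines: fault detection. Journal of Computer and System Sciences 50(2), 209–227 (1995)
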